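# Tight Bounds on the Length of Counting Queries for Bias Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Barceló, Pérez and Subercaseaux proposed first-order logic over partial instances as a language for auditing Boolean classifiers. They suggested extending it, both to count and to shorten queries. We determine how long their example of a counting query must be without a counting operator: does a model accept more instances from one group than from the other? With $n$ features, and counting each variable or constant as one symbol, the shortest sentence has length $\Theta(1)$ for perceptrons, $\Theta(\log n)$ for decision trees, and $\Theta(n/\log n)$ for decision lists and for ReLU networks with one hidden layer. Here trees, lists and networks have size at most a sufficiently large fixed polynomial, and weights are written in binary. If only ratios above $1+\varepsilon$ must be detected, for $2^{-n}\le\varepsilon\le1$, the last bound becomes $\Theta(\log n+\log(1/\varepsilon)/\log n)$. No complexity assumption is used. The $\Omega(n/\log n)$ bound persists under the difference function and the Hamming-weight predicates that were suggested for shortening queries. Our main tool is a switching lemma whose random restrictions are computed by short decision lists.

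## 1 Introduction

A query language for auditing classifiers is useful only if natural questions have short formulations in it. In the proposal of Barceló, Pérez and Subercaseaux [4], later developed under the name FOIL [1], length also governs complexity. Over perceptrons and decision trees, existential queries of constant length can be evaluated in polynomial time, whereas general queries of linear length are PSPACE-hard [4].

That paper closes with several possible extensions of the logic. One adds functions and predicates in order to shorten queries. Another adds counting, so that one can ask whether a bank's model accepts more applicant profiles with children than without. Since the language has a constant for every instance, this question is already expressible in each fixed dimension. What is at stake is the length of the sentence, and whether the first extension could do the work of the second.

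We settle both points for the classes below. An *exact test* is a sentence that decides the question. An *$\varepsilon$-test*, for $2^{-n}\le\varepsilon\le1$, need only detect an advantage by a factor above $1+\varepsilon$. The table gives the optimal lengths, where polynomial size means size at most $n^c$ for a sufficiently large constant $c$.

| Class of models | Exact test | $\varepsilon$-test |
|---|---|---|
| Perceptrons | $\Theta(1)$ | $\Theta(1)$ |
| Decision trees of polynomial size | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Decision lists, or MLPs with one hidden layer, of polynomial size | $\Theta(n/\log n)$ | $\Theta\big(\log n+\frac{\log(1/\varepsilon)}{\log n}\big)$ |
| All Boolean functions | $\Theta(n/\log n)$ | $\Theta\big(\log n+\frac{\log(1/\varepsilon)}{\log n}\big)$ |

The separation between transparent and opaque models in [4] depends on $\mathrm{P}\ne\mathrm{NP}$. The separation in the table is unconditional, and it also distinguishes perceptrons from trees. Moreover, small decision lists, which are often considered interpretable, require sentences as long as arbitrary Boolean functions do, up to a constant factor.

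The closest inexpressibility result is due to Arenas et al. [2, 3], who show that no fixed FOIL formula defines minimum sufficient reasons over decision trees. Our logarithmic lower bound uses the same kind of Ehrenfeucht–Fraïssé argument. Black-box logics for real-valued networks are studied in [10]. For arbitrary Boolean functions, the $\Omega(n/\log n)$ bound follows from the classical translation of quantifiers into circuits [8] and Håstad's switching lemma [11], but the models obtained in that way have exponential size. Derandomized switching lemmas [13, 18] give restrictions with short descriptions; see [12] for a recent application. They take their values from generators that fool CNFs, and we know of no way to implement such generators in a decision list or in one hidden layer.

Our main technical contribution is therefore the third row of the table. It rests on a switching lemma for restrictions that give a single value to large, overlapping sets of variables. The proof is elementary and uses no pseudorandom generator.

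We recall the language (Section 2), define the queries (Section 3), and state the bounds (Section 4). We then show that the lower bound for exact tests withstands model-independent extensions of the vocabulary and interaction (Section 5). Full proofs of the theorems are in the appendix.

## 2 Models and Logical Structures

**Models and instances.** A *model* of dimension $n$ is a function $\mathcal M:\{0,1\}^n\to\{0,1\}$. Its inputs are *instances*, and those mapped to 1 are *positive*. A *partial instance* is an element of $\{0,1,\bot\}^n$. We write $x\subseteq y$ if $y$ agrees with $x$ wherever $x$ is not $\bot$. If $y$ is moreover an instance, it is a *completion* of $x$. For a set $Z$ of instances, $\mathcal M+Z$ is the model that accepts $Z$ together with everything that $\mathcal M$ accepts.

A *perceptron* is a linear threshold function. *Decision trees* test no feature twice on a path. A *decision list* [15] is a sequence of rules, each consisting of a conjunction of literals and an output bit. The first rule that applies determines the output, and the last, *default*, rule always applies. The *width* of a rule is its number of literals. An *MLP* has ReLU hidden units and a threshold output, and its size is the length of its description with weights in binary.

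**The logic.** Following [4], a model induces a structure with universe $\{0,1,\bot\}^n$. It has the relation $\subseteq$, a unary predicate $\mathrm{Pos}$ for the positive instances, and a constant for every element. Queries are first-order sentences over this structure, and may depend on $n$. The formula $\mathrm{Full}(x)\equiv\forall y(x\subseteq y\to x=y)$ defines the instances. The constant $\mathbf 0^i$ (respectively $\mathbf 1^i$) has 0 (respectively 1) in position $i$ and $\bot$ elsewhere.

The *length* of a formula is its number of symbols, where each variable or constant counts as one. Its *depth* counts nested quantifier blocks. Quantifier-free formulas have depth 0. A formula has depth at most $j+1$ if it is a Boolean combination of formulas $\exists\bar x\,\psi$ and $\forall\bar x\,\psi$, with $\bar x$ possibly empty and $\psi$ of depth at most $j$. Depth never exceeds length.

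An *extension* of the vocabulary adds at most $2^n$ predicate and function symbols, whose interpretations are arbitrary but independent of the model. Sentences that may use them are called *extended*. All other sentences use the original vocabulary.

Logarithms are binary, and $n$ is always assumed sufficiently large.

## 3 Counting queries for bias detection

Let the last feature be protected, and put $m=n-1$. *Group* $b$ consists of the instances $(x,b)$ with $x\in\{0,1\}^m$. Let $N_b=N_b(\mathcal M)$ be the number of positive instances in group $b$. Under the uniform distribution, demographic parity is the condition $N_0=N_1$.

**Definition 1 (Test).** *Let $2^{-n}\le\varepsilon\le1$. An $\varepsilon$-test for a class of models of dimension $n$ is a sentence that is true in every model of the class with $N_1>(1+\varepsilon)N_0$, and false in every model of the class with $N_1\le N_0$.*

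Since $N_0<2^n$, a $2^{-n}$-test expresses precisely that $N_1>N_0$. We call it an *exact test*. It is an $\varepsilon$-test for every $\varepsilon$.

**Example 1.** A perceptron is either nondecreasing or nonincreasing in the protected feature. Hence it has $N_1>N_0$ if and only if it accepts $(x,1)$ and rejects $(x,0)$ for some $x$. The following sentence is therefore an exact test for perceptrons:

$$\exists z\Big(\mathbf 0^n\not\subseteq z\ \wedge\ \mathbf 1^n\not\subseteq z\ \wedge\ \forall y\big(z\subseteq y\wedge\mathrm{Full}(y)\to(\mathrm{Pos}(y)\leftrightarrow\mathbf 1^n\subseteq y)\big)\Big).$$

For general models, such an $x$ can be outweighed by others that favor group 0. □

## 4 Succinctness Results

We start with an upper bound for all models. The implied constants in this section do not depend on $\varepsilon$.

**Theorem 1.** *For $2^{-n}\le\varepsilon\le1$, the class of all models of dimension $n$ has an $\varepsilon$-test of length $O(\log n+\log(1/\varepsilon)/\log n)$.*

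*Proof sketch.* In $O(\log n)$ rounds of hashing, the positive instances are reduced to a set of size $\mathrm{poly}(1/\varepsilon)$ with nearly the same proportions. That set is then counted modulo small numbers, eliminating $\Omega(\log n)$ index bits per quantifier. □

The main theorem constructs a fair decision list in which queries of small depth miss a large amount of added bias.

**Theorem 2.** *For every integer $a\ge1$ and every $\gamma\in(0,1)$ there is $c\ge1$ such that the following holds for all large $n$. Fix an extension of the vocabulary and an integer $s\ge1$ with $n^{cs}\le2^n$. Then there is a decision list $\mathcal M$, with at most $n^c$ rules of width at most $c\log n$ and with default output 0, for which the set $X$ of instances reaching the default rule satisfies:*

1. *$N_0(\mathcal M)=N_1(\mathcal M)$, and $X$ is contained in group 1;*
2. *$|X|\ge n^{-cs}\max\{N_0(\mathcal M),\,2^{(1-\gamma)n}\}$;*
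3. *for every extended sentence $\varphi$ of length at most $n^a$ and depth at most $s$, there is a set $Q_\varphi\subseteq X$ of size at most $n^c$ such that $\varphi$ has the same truth value in $\mathcal M$ and $\mathcal M+Z$ for all $Z\subseteq X\setminus Q_\varphi$.*

*Proof sketch.* We regard a sentence as a Boolean function of the model's truth table, and build the list in $s$ rounds. Each round appends random accepting rules and then random rejecting rules. This leaves an inverse polynomial fraction of the undecided entries undecided. If these entries are indexed by an error-correcting code, our switching lemma shows that each round removes one quantifier block from all sentences at once. A comparator on group 0 balances the counts. □

It follows that Theorem 1 is optimal already for small models.

**Theorem 3.** *There is a constant $c$ such that, for $2^{-n}\le\varepsilon\le1$, every $\varepsilon$-test for decision lists with at most $n^c$ rules has length $\Omega(\log n+\log(1/\varepsilon)/\log n)$. The same holds for MLPs of size at most $n^c$ with one hidden layer.*

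For decision trees, the dependence on $\varepsilon$ disappears, although the sentence has no access to the tree itself.

**Theorem 4.** *Fix $a\ge3$. For $2^{-n}\le\varepsilon\le1$, the shortest $\varepsilon$-test for decision trees with at most $n^a$ nodes has length $\Theta(\log n)$.*

*Proof sketch.* A node can be named by a partial instance. The existential player announces counts for nodes that split the tree evenly, and the universal player accepts or disputes each count. After logarithmically many rounds, the dispute concerns a leaf or a single addition. The lower bound is an Ehrenfeucht–Fraïssé argument. □

## 5 Robustness of the lower bound

Both results below use the models $\mathcal M+\{y\}$ with $y\in X$, where $\mathcal M$ and $X$ come from Theorem 2. Such a model has $N_1=N_0+1$. It is obtained from $\mathcal M$ by inserting, just before the default rule, $n$ rules of width one that reject any disagreement with $y$, and then changing the default output to 1.

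### 5.1 Adding functions

The difference function $\delta$ and the predicates $\mathrm{HW}_k$ of [4], together with the cardinality comparison $\preceq$ of [3], form an extension in our sense. No extension shortens exact tests by more than a constant factor. Even polynomial length does not reduce the order of their depth.

**Corollary 1.** *For every integer $a\ge1$ there is $c$ such that every extended exact test of length at most $n^a$, for decision lists with at most $n^c$ rules of width at most $c\log n$, has depth $\Omega(n/\log n)$.*

*Proof.* Let $c_0$ be the constant of Theorem 2 for $\gamma=1/2$, and take $s=\lfloor n/(4c_0\log n)\rfloor$. Then $|X|\ge2^{n/4}>n^{c_0}$. A sentence $\varphi$ of length at most $n^a$ and depth at most $s$ thus fails to separate $\mathcal M$ from $\mathcal M+\{y\}$ for some $y\in X\setminus Q_\varphi$. Take $c=c_0+1$. □

### 5.2 Sessions and interactive proofs

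Repeated queries and interactive proofs are both part of the program of [4]. Consider a randomized auditor who accesses the model only by asking for the truth values of at most $T$ adaptively chosen sentences, over a fixed extension. The auditor may also talk to an untrusted prover. It *certifies parity* on a class if, for every model in the class:

- when $N_0=N_1$, some prover makes it accept with probability at least $2/3$;
- when $N_0\ne N_1$, every prover makes it accept with probability at most $1/3$.

**Corollary 2.** *For every integer $a\ge1$ and every $\gamma\in(0,1)$ there are $c,\beta>0$ with the following property for large $n$. Suppose an auditor certifies parity on decision lists with at most $n^c$ rules of width at most $c\log n$, using extended sentences of length at most $n^a$ and depth at most $\beta n/\log n$. Then $T\ge2^{(1-\gamma)n}$.*

*Proof.* Let $c_0$ be the constant of Theorem 2 for $\gamma/3$. Put $c=c_0+1$, $\beta=\gamma/(3c_0)$ and $s=\lfloor\beta n/\log n\rfloor$, so that $|X|\ge2^{(1-2\gamma/3)n}$. Fix the prover's strategy for $\mathcal M$.

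For each outcome of the coins, the executions on $\mathcal M$ and $\mathcal M+\{y\}$ coincide unless $y\in Q_\varphi$ for a sentence $\varphi$ asked in the former. By averaging, some $\mathcal M+\{y\}$ with $y\in X$ is accepted with probability at least $2/3-Tn^{c_0}/|X|$. Hence $T\ge|X|/(3n^{c_0})\ge2^{(1-\gamma)n}$. □

This is consistent with the use of $\mathrm{IP}=\mathrm{PSPACE}$ in [4], where the verifier holds the description of the model. The corollary shows that access through such queries cannot replace that description.

## 6 Future work

For free binary decision diagrams of polynomial size, our results place the length of exact tests between $\Omega(\log n)$ and $O(n/\log n)$. The strategy of Theorem 4 fails when paths merge, and we do not know the correct order. Our networks have exponentially large output weights, so the case of one hidden layer with polynomially bounded weights is also open. Finally, the logarithmic lower bounds are proved only for the original vocabulary.

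## Broader Impact

The results are worst-case statements about a query language, with all instances weighted equally. They show that a provider can construct a small model whose bias escapes any short session of shallow queries. They do not suggest that trained models typically behave this way.

## References

[1] M. Arenas, D. Baez, P. Barceló, J. Pérez, and B. Subercaseaux. Foundations of symbolic languages for model interpretability. In *NeurIPS*, 2021.

[2] M. Arenas, P. Barceló, D. Bustamante, J. Caraball, M. A. Schild, and B. Subercaseaux. ExplAIner: A declarative query language for explaining classification models. arXiv:2607.06407, 2026.

[3] M. Arenas, P. Barceló, D. Bustamante, J. Caraball, and B. Subercaseaux. A uniform language to explain decision trees. In *KR*, 2024.

[4] P. Barceló, J. Pérez, and B. Subercaseaux. Foundations of languages for interpretability and bias detection. Preprint, 2020.

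[5] P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.

[6] L. E. Celis, O. Reingold, G. Segev, and U. Wieder. Balls and bins: Smaller hash families and faster evaluation. *SIAM Journal on Computing*, 42(3), 2013.

[7] P. Erdős, P. Frankl, and Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel Journal of Mathematics*, 51, 1985.

[8] M. Furst, J. B. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17, 1984.

[9] R. G. Gallager. Low-density parity-check codes. *IRE Transactions on Information Theory*, 8(1), 1962.

[10] M. Grohe, C. Standke, J. Steegmans, and J. Van den Bussche. Query languages for neural networks. arXiv:2408.10362, 2024.

[11] J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

[12] B. Loff, S. Sherif, N. Talebanfard, and F. Ugazio. The Switching Lemma shows what the Switching Lemma cannot prove: An unconditional natural-proofs barrier. arXiv:2606.12631, 2026.

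[13] X. Lyu. Improved pseudorandom generators for $\mathsf{AC}^0$ circuits. arXiv:2301.10102, 2023.

[14] P. Pudlák and S. R. Buss. How to lie without being (easily) convicted and the lengths of proofs in propositional calculus. In *CSL*, 1994.

[15] R. L. Rivest. Learning decision lists. *Machine Learning*, 2(3), 1987.

[16] L. Stockmeyer. The complexity of approximate counting. In *STOC*, 1983.

[17] L. Stockmeyer and A. Meyer. Word problems requiring exponential time. In *STOC*, 1973.

[18] L. Trevisan and T. Xue. A derandomized switching lemma and an improved derandomization of AC0. In *CCC*, 2013.

## Appendix

### A. The general upper bound

A variable $y$ stores $n$ bits, the $j$-th being the truth value of $\mathbf 1^j\subseteq y$. A fixed number of variables can therefore hold any string of $O(n)$ bits, and constants can supply numerical parameters. For a formula $R$ of fixed arity, we use the standard equivalence

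$$\bigwedge_{i\le r}R(\bar y_i)\ \equiv\ \forall\bar z\Big(\bigvee_{i\le r}\bar z=\bar y_i\ \to\ R(\bar z)\Big).\tag{1}$$

Its right side has length $O(r)+|R|$. This device, and its use in the next lemma, go back to Stockmeyer and Meyer [17].

**Lemma 1.** *A relation of fixed arity on partial instances that is decidable in deterministic logarithmic space is defined, in dimension $n$, by a formula of length $O(\log n)$.*

*Proof.* Let cell $i$ of the input tape hold the $i$-th components of all the arguments. A configuration, including the input head position in binary, has $\lambda=O(\log n)$ bits and fits in one variable. We let halting configurations be their own successors.

To read the input, let $\mathbf a_j$ be the constant with 1 in the positions whose $j$-th binary digit is 1, and $\bot$ elsewhere. A formula of constant length says that $z$ is some $\mathbf 1^i$, since these are the minimal elements other than $(\bot,\dots,\bot)$ below $(1,\dots,1)$. Requiring, for each $j$, that $z\subseteq\mathbf a_j$ hold exactly when the $j$-th digit of the head position is 1 forces $i$ to be that position. Then $z\subseteq x$ tests whether $x_i=1$. The test for $x_i=0$ is symmetric. This takes $O(\log n)$ symbols.

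Given the scanned symbol, the next configuration is computed by a Boolean circuit with $O(\log n)$ gates of bounded fan-in. The circuit updates the work tape locally, compares the head position with $1$ and $n$, and increments or decrements it. We store the gate values in one quantified variable and check every gate. This gives a formula $R_0(y,y')$ of length $O(\log n)$ for one step. Define

$$R_{j+1}(y,y')\equiv\exists u\,\forall v\,\forall v'\big((v,v')=(y,u)\vee(v,v')=(u,y')\to R_j(v,v')\big).$$

Then $R_\lambda$ describes $2^\lambda$ steps and has length $O(\log n)$. The required formula says that $R_\lambda$ leads from the initial configuration to an accepting one. □

**Lemma 2.** *Let $k\le n$, and let $\omega:\{0,1\}^k\to\{-1,0,1\}$ be such that $\omega^{-1}(1)$ and $\omega^{-1}(-1)$ are defined by formulas of length at most $\lambda$, possibly with parameters. Then $\sum_u\omega(u)>0$ is expressed by a formula of length $O(\lambda+\log n+k/\log n)$.*

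*Proof.* Let $b=\lfloor\frac12\log n\rfloor$ and $r=\lceil k/b\rceil$. A *claim* $(u,q,e)$ asserts that the sum of $\omega$ over the strings with prefix $u$ is congruent to $e$ modulo $q$. Consider the following game.

The existential player chooses an integer $\Delta\in[1,2^k]$, and the universal player chooses $q\in[2,n^2]$. The first claim has empty prefix, modulus $q$ and residue $\Delta\bmod q$. Then $r$ rounds follow. If the current claim is $(u,q,e)$, the existential player gives a residue $e_v$ for every string $v$ of length $\min(b,k-|u|)$, subject to $\sum_ve_v\equiv e\pmod q$. The universal player picks $v$, and the next claim is $(uv,q,e_v)$. The existential player wins if all her tables were legal and the last claim is true.

If the total sum is positive, she wins by telling the truth. Otherwise $\Delta$ exceeds the total by a positive integer that is at most $2^{n+1}$. This integer has at most $n+1$ prime factors, so some prime $q\le n^2$ makes the first claim false. A legal table for a false claim has a false entry. The universal player can thus keep the claim false to the end.

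A table has $O(\sqrt n\log n)$ bits and fits in one variable. The choice $v$ is read from the first bits of a variable, so every such choice is legal. We quantify the moves in order, and then quantify the claims existentially. The relation linking a claim, a legal table, a choice and the next claim is in logarithmic space. By Lemma 1 and (1), all rounds are checked with $O(r+\log n)$ symbols. The ranges of $\Delta$ and $q$, the first claim and the last claim take $O(\lambda+\log n)$ further symbols. □

For an instance $y$, let $\sigma(y)=1$ if $y$ is in group 1, and $\sigma(y)=-1$ otherwise.

**Proof of Theorem 1.** Lemma 2, with $k=n$ and $\omega=\sigma\cdot\mathcal M$, gives an exact test of length $O(n/\log n)$. Let $B=(C/\varepsilon)^4$ for a large absolute constant $C$. If $B^2>2^n$, then $\log(1/\varepsilon)=\Omega(n)$ and the exact test suffices. So assume $k:=\lceil2\log B\rceil\le n$.

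We count by hashing [16], with gradually shrinking cells as in [6]. For $0\le j\le n$, the affine maps $\mathbb F_2^n\to\mathbb F_2^j$ with a Toeplitz matrix form a pairwise independent family. Each is described by $O(n)$ bits, including $j$, and is evaluated in logarithmic space. We decode every tuple of the appropriate length as such a map.

Let $S_0$ be the set of positive instances, and let $r=\lceil\log_{5/4}n\rceil$. The test is

$$\exists h_1\forall z_1\cdots\exists h_r\forall z_r\,\exists g\ \Big(g\text{ is injective on }S_r\ \wedge\sum_{u\in\{0,1\}^k}\omega(u)>0\Big).$$

Here $S_i=\{y\in S_{i-1}:h_i(y)=z_i\}$, with $z_i$ truncated to the output length of $h_i$. The map $g$ has output length $k$. The value $\omega(u)$ is $\sigma(y)$ if $u=g(y)$ for some $y\in S_r$, and 0 otherwise. By Lemma 1 and (1), membership in $S_r$ has a definition of length $O(\log n)$. By Lemma 2, the sentence has length $O(\log n+k/\log n)$, as required.

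If $N_1\le N_0$, the universal player can always choose a cell on which $\sigma$ has nonpositive sum. The sentence is then false.

Suppose $N_1>(1+\varepsilon)N_0$. The mean of $\sigma$ on $S_0$ then exceeds $\varepsilon/3$. Let the current set have size $N$ and mean $\theta$. If $N\le B$, the existential player chooses output length 0, which leaves the set unchanged. Otherwise she uses $J$ cells, where $J$ is a power of two with $N^{1/4}/2<J\le N^{1/4}$.

For a random map, the size $N_z$ and the signed sum $\Delta_z$ of cell $z$ have means $N/J$ and $\theta N/J$. Both have variance at most $N/J$. Hence some map satisfies

$$\sum_z\Big((N_z-N/J)^2+(\Delta_z-\theta N/J)^2\Big)\le2N,$$

and she chooses it. Every deviation is at most $\sqrt{2N}$. Since $N>C^4$ and $C$ is large, every cell satisfies

$$\tfrac12N^{3/4}\le N_z\le N^{4/5}\le N/16,\qquad\Big|\frac{\Delta_z}{N_z}-\theta\Big|\le\frac{2\sqrt{2N}}{N_z}\le6N^{-1/4}.$$

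The sizes at which she hashes exceed $B$ and fall by a factor of at least 16 each time. The total change in the mean is thus at most $12B^{-1/4}=12\varepsilon/C<\varepsilon/3$. After $r$ rounds, $S_r$ is nonempty, has size at most $B$, and has positive signed sum. A random $g$ has fewer than one collision on $S_r$ in expectation, so an injective $g$ exists. □

### B. The switching lemma and the main construction

A *block system* consists of a finite set $P$ of points, a finite set of blocks, and a set $\Gamma(x)$ of exactly $D$ blocks for each point $x$. It is *$L$-cover-free* if, whenever $Q\subseteq P$ and $|Q|\le L$, every $x\in Q$ has at least $D/2$ blocks that lie in no $\Gamma(y)$ with $y\in Q\setminus\{x\}$. This is a robust form of the notion in [7], and it is inherited by subsets of $P$. A set $Y$ of blocks *covers* $x$ if it meets $\Gamma(x)$.

We regard points as Boolean variables. Given $p\in(0,1)$, define $\alpha$ by $(1-\alpha)^{D/2}=p$. For $b\in\{0,1\}$, a *$b$-step* selects each block independently with probability $\alpha$, and assigns $b$ to all covered variables that are still free. In one step, a given point stays uncovered with probability $p^2$. A given set of $t\le L$ points stays entirely uncovered with probability at most $p^t$.

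**Lemma 3 (Switching lemma).** *Let $t,w\ge1$ be integers, let $L=2tw$, and let $0<p\le1/(5(L+1)^2)$. Let $F$ be a DNF of width at most $w$ over the points of an $L$-cover-free system. After a 1-step followed by an independent 0-step, $F$ has a decision tree of depth less than $t$, except with probability at most $2^{-t}$.*

The proof adapts Razborov's encoding argument, as presented in [5]. That argument fixes free variables to whichever values a term requires. Adding blocks to a 1-step can only fix them to 1. We therefore use the encoding for the unnegated literals, and let the 0-step handle the others.

*Proof.* Order the terms of $F$ and the literals in each term. We may assume that no term repeats a variable. Let $Y$ be the set of blocks selected by the 1-step, and let $\rho_Y$ be the resulting restriction. Consider the following procedure.

> Visit the first term that is not falsified by $\rho_Y$ and the answers so far. If there is none, output 0. Otherwise query, in order, all its variables that are neither covered by $Y$ nor already queried. If the term is now satisfied, output 1. Otherwise repeat.

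A query is *positive* if its variable is unnegated in the term being visited. We *abort* a run as soon as it has made $t$ positive queries or received $t$ answers equal to 1. A run that is not aborted outputs the correct value.

Every visited term except the last is falsified by one of its own queries. It therefore contributes a positive query or an answer 1. So a run visits fewer than $2t$ terms, and these contain at most $L$ variables. Call $Y$ *bad* if some run makes $t$ positive queries.

**Claim 1.** *$Y$ is bad with probability at most $4^{-t}$.*

*Proof of Claim 1.* For each bad $Y$, fix a run whose positive queries are $x_1,\dots,x_t$. Let $Q$ be the set of variables that occur in its visited terms and are not covered by $Y$. Let $\Gamma_i$ consist of the blocks of $x_i$ that belong to no other point of $Q$. The sets $\Gamma_i$ have size at least $D/2$, and are disjoint from each other and from $Y$. Put

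$$E(Y)=\{Y\cup Z_1\cup\dots\cup Z_t:\ \emptyset\ne Z_i\subseteq\Gamma_i\text{ for all }i\}.$$

Among the points of $Q$, each member of $E(Y)$ covers exactly $x_1,\dots,x_t$. If $\mu$ denotes the distribution of the selected set, then

$$\mu(E(Y))=\mu(Y)\prod_{i\le t}\big((1-\alpha)^{-|\Gamma_i|}-1\big)\ \ge\ \mu(Y)\,(1/p-1)^t.\tag{2}$$

Give a query the *slot* $(j,i)$ if it concerns the $i$-th literal of the $j$-th visited term. The *record* of the run consists of the set of slots of its positive queries and the set of slots of its answers 1. Each set has at most $t$ elements out of $L$ possible ones, so there are at most $(L+1)^{2t}$ records. We show that the record and any $Y'\in E(Y)$ determine $Y$.

Suppose we have recovered the assignment $\pi$ formed by the answers in the first $j-1$ visited terms. Let $\tau$ be the $j$-th visited term. Let $\rho'$ be $\rho_{Y'}$, overwritten by $\pi$ on the domain of $\pi$. Then $\rho'$ extends $\rho_Y\cup\pi$, so it falsifies all terms preceding $\tau$.

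It does not falsify $\tau$. Indeed, consider a variable of $\tau$ that is set by $\rho'$ but not by $\rho_Y\cup\pi$. It has value 1, and it is some $x_i$ that was not queried before $\tau$. It is queried during the visit to $\tau$, because either this visit is completed or it is the last one. Hence it is unnegated in $\tau$.

We can thus identify $\tau$ as the first term not falsified by $\rho'$. The record identifies its positive queries. If fewer than $t$ positive queries have now been found, the visit to $\tau$ was completed. Its other queries are then exactly the variables of $\tau$ that $\rho'$ leaves free. The record gives all the answers, so we can extend $\pi$ and continue.

In this way we recover $x_1,\dots,x_t$, and then $Y=Y'\setminus\bigcup_i\Gamma(x_i)$. Each $Y'$ therefore belongs to $E(Y)$ for at most $(L+1)^{2t}$ bad sets $Y$. Summing (2) over the bad sets gives

$$\Pr[Y\text{ is bad}]\,(1/p-1)^t\le(L+1)^{2t}.$$

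The claim follows, since $1/p-1\ge4(L+1)^2$. □

Now fix a set $Y$ that is not bad, and let $W$ be the set selected by the 0-step. Consider the runs in which every variable covered by $W$ is answered 0. Call the remaining queries *real*. Suppose that none of these runs makes $t$ real queries. Then none receives $t$ answers equal to 1, and so none is aborted. These runs form a decision tree of depth less than $t$ for the restricted formula.

If some such run makes $t$ real queries, record the times of the first $t$ of them and their answers. There are at most $(2L)^t$ possibilities. Each possibility determines the run up to that moment without reference to $W$, since all other answers are 0. It thus determines $t$ distinct variables, all of which $W$ must leave uncovered. This case has probability at most $(2Lp)^t\le4^{-t}$.

The total probability of failure is at most $2\cdot4^{-t}\le2^{-t}$. □

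The next lemma realizes blocks as narrow rules. Its first step is a version of Gallager's random construction of low-density codes [9].

**Lemma 4.** *Fix $\gamma\in(0,1)$, and let $L$ be bounded by a fixed polynomial in $m$. For large $m$, there is a subspace $P\subseteq\mathbb F_2^m$ defined by $\lceil\gamma m\rceil$ parity checks on $O(\log m)$ coordinates each, which carries an $L$-cover-free system with $m^{O(1)}$ blocks. Each block is labeled by a conjunction of $O(\log m)$ literals, and $\Gamma(x)$ consists of the blocks whose labels $x$ satisfies.*

*Proof.* Choose $d\in(0,1/2)$ with binary entropy $H(d)<\gamma/2$. Let each check be the sum of $k=\lceil(4/\gamma)\ln m\rceil$ independent uniformly random coordinates. Consider a vector of weight $j$, with $1\le j\le dm$, and put $u=jk/m$. It passes one check with probability

$$\frac{1+(1-2j/m)^k}{2}\le\frac{1+e^{-2u}}2\le e^{-\min(u,1)/2}.$$

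The last inequality follows from $\cosh u\le e^{u^2/2}$ for $u\le1$, and from monotonicity for $u>1$. The vector thus passes all checks with probability at most $e^{-\gamma m/2}+m^{-2j}$. The sum over all such vectors is at most

$$2^{H(d)m}e^{-\gamma m/2}+\sum_{j\ge1}m^{-j}<1.$$

We can therefore fix the checks so that every nonzero vector of $P$ has weight greater than $dm$.

Let $D=2Lm$. Choose sets $I_1,\dots,I_D$ independently, each by sampling $\lceil\ln(4D)/d\rceil$ coordinates with replacement. A nonzero vector of $P$ vanishes on $I_j$ with probability at most $1/(4D)$. It vanishes on $m$ or more of the sets with probability at most $D^m(4D)^{-m}=4^{-m}$. By a union bound, we can fix the sets so that this happens for no nonzero vector of $P$.

The blocks are the pairs $(j,v)$ with $v\in\{0,1\}^{I_j}$, labeled by the condition $x|_{I_j}=v$. There are polynomially many, and every point has exactly $D$ of them. Two distinct points share fewer than $m$ blocks, since their difference lies in $P$. In a set of at most $L$ points, each point therefore shares at most $Lm=D/2$ blocks with the others. □

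**Proof of Theorem 2.** Set

$$\ell=n^a,\qquad t=5n\ell,\qquad w=\ell t,\qquad L=2tw,\qquad p=\frac1{5(L+1)^2}.$$

Take $P$ and its blocks from Lemma 4, and note that $|P|\ge2^{(1-\gamma)n}/4$. We choose $c$ so that $w\le n^c$ and $p^4/8\ge n^{-c}$, and so that it also covers the polynomial size and logarithmic width of the list below. These requirements depend only on $a$ and $\gamma$, since $n^{cs}\le2^n$ implies $s\le n$.

For an integer $0\le K\le2^m$ and a function $g:P\to\{0,1\}$, define a model $\mathcal M_{K,g}$ as follows:

- it accepts $(x,0)$ when $x$, read in binary, is less than $K$;
- it accepts $(x,1)$ when $x\in P$ and $g(x)=1$.

For an extended sentence $\varphi$, let $F_{\varphi,K}(g)$ be its truth value in $\mathcal M_{K,g}$. This is a Boolean function whose variables are the points of $P$. Up to renaming variables, sentences of length at most $\ell$ are written over an alphabet of $3^n+2^n+\ell+O(1)<4^n$ symbols. There are thus at most $4^{n\ell}$ of them.

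*Simplifying all sentences.* Perform $s$ independent rounds, each consisting of a 1-step and then a 0-step. Let $A_j$ be the following event: after $j$ rounds, the restriction of $F_{\varphi,K}$ has a decision tree of depth at most $w$, for every $K$ and every $\varphi$ of length at most $\ell$ and depth at most $j$.

The event $A_0$ always holds. A quantifier-free sentence has at most $\ell$ atoms. The values of its terms do not depend on the model, so each atom is either constant or a single variable $g(x)$.

Condition on an outcome of the first $j$ rounds in which $A_j$ holds. Consider a sentence $\exists\bar x\,\psi$ of length at most $\ell$, where $\psi$ has depth at most $j$. It is the disjunction of the sentences obtained by substituting constants for $\bar x$, and $A_j$ applies to each of them. For every $K$, its restricted function is therefore a DNF of width at most $w$. The same is true of the negation of $\forall\bar x\,\psi$.

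By Lemma 3, the next round gives all these functions decision trees of depth less than $t$, except with probability at most

$$2^n\cdot4^{n\ell}\cdot2^{-t}\le2^{-2n}.$$

A sentence of length at most $\ell$ and depth at most $j+1$ is a Boolean combination of at most $\ell$ such sentences. It then has a tree of depth at most $\ell t=w$. By induction, $A_s$ fails with probability at most $n2^{-2n}$.

*Keeping many points free.* The fraction of $P$ that remains free has expectation $\eta=p^{4s}\ge8n^{-cs}\ge2^{-n}$. As this fraction is at most 1, it is at least $\eta/2$ with probability at least $\eta/2>n2^{-2n}$. We can thus fix an outcome in which $A_s$ holds and the set $P^*$ of free points satisfies

$$|P^*|\ge\eta|P|/2\ge4n^{-cs}|P|.\tag{3}$$

*The model.* Let $g_0$ extend the final restriction by zeros, and let $K=|g_0^{-1}(1)|$. Then $K<|P|\le2^m$. Put $\mathcal M=\mathcal M_{K,g_0}$ and $X=P^*\times\{1\}$.

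Both groups have $K$ positive instances, which gives item 1. Item 2 follows from (3), $K<|P|$ and $|P|\ge2^{(1-\gamma)n}/4$. For item 3, let $Q_\varphi$ consist of the instances $(x,1)$ such that $x$ is queried on the all-zero path of the tree for $F_{\varphi,K}$. Accepting other instances of $X$ does not alter this path.

Finally, let $K_1,\dots,K_m$ be the binary digits of $K$, most significant first. On input $(x,b)$, the model $\mathcal M$ is computed by the following rules, in this order.

1. For $i=1,\dots,m$: if $b=0$ and $x_i\ne K_i$, output $K_i$.
2. If $b=0$, output 0.
3. For each parity check of $P$ and each violating assignment to its coordinates: if $x$ matches that assignment, output 0.
4. For each of the $2s$ steps in order, and each block selected in it: if $x$ satisfies the label of the block, output the value assigned by that step.
5. By default, output 0.

There are polynomially many rules, each of width $O(\log n)$. Exactly the instances of $X$ reach the last one. □

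### C. The bounds for specific classes

The first lemma is folklore.

**Lemma 5.** *Every decision list is computed by an MLP with one hidden layer, of size polynomial in $n$ and the number of rules.*

*Proof.* Let there be $r$ rules, including the default, with outputs $o_1,\dots,o_r$. The number $f_i$ of falsified literals in rule $i$ is an affine function of the input. The unit $\mathrm{ReLU}(1-f_i)$ indicates whether the rule applies. The sign of $\sum_i(2o_i-1)2^{r-i}\,\mathrm{ReLU}(1-f_i)$ is determined by the first applicable rule. □

**Lemma 6.** *Let $\varphi$ be a sentence of length $s$, with $3^{s+2}\le m$. Then $\varphi$ has the same truth value in some model with $N_1=N_0$ and some model with $N_1=3N_0>0$. Both models have decision trees with $O(n^2)$ nodes and decision lists with at most $n$ rules.*

*Proof.* Let $\varphi$ have $k$ constants and quantifier rank $q$, so that $k+q\le s$. Put $h=2\cdot3^q$. Since $m/3^k\ge4h$, there is a set of $4h$ unprotected features on which each constant of $\varphi$ takes a single value.

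Given a partition $(U,V)$ of this set, consider the model that accepts $(e_i,1)$ for $i\in U$, accepts $(e_i,0)$ for $i\in V$, and rejects everything else. Here $e_i$ is the $i$-th unit vector. A tree can read the protected feature, locate the first 1 among the others, and check the rest. A list needs one rule per positive instance and a default. We compare the models with $(|U|,|V|)=(2h,2h)$ and $(|U|,|V|)=(3h,h)$.

Play the $q$-round Ehrenfeucht–Fraïssé game on their structures, keeping only the constants of $\varphi$. Color each feature by whether it is protected, in $U$ or in $V$, together with its values in the constants and in the elements played so far. With $j$ rounds left, Duplicator maintains that each color has either the same multiplicity in both structures, or multiplicity at least $2\cdot3^j$ in both. This holds initially.

A move of Spoiler splits every color class into three parts. If the two classes have equal size, Duplicator copies the sizes of the parts. Otherwise, let $h'=2\cdot3^{j-1}$. She copies the sizes of the two smallest parts, capped at $h'$, and puts the remaining features in the third. That part has size at least $h'$ in both structures, so the invariant is preserved.

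At the end, the multiplicities agree when capped at 2. These capped multiplicities determine $=$, $\subseteq$ and $\mathrm{Pos}$ on the constants and the played elements. Hence Duplicator wins, and $\varphi$ does not distinguish the models. □

**Proof of Theorem 3.** By Lemma 5, it suffices to treat decision lists. Since $\varepsilon\le1$, Lemma 6 gives the bound $\Omega(\log n)$.

Let $c_0$ be the constant of Theorem 2 for $a=1$ and $\gamma=1/2$, and put

$$s=\Big\lfloor\frac{\log(1/\varepsilon)}{4c_0\log n}\Big\rfloor.$$

We show that no sentence $\varphi$ of length at most $s$ is an $\varepsilon$-test. We may assume $s\ge1$, so that $\varepsilon\le n^{-4}$. We have $s\le n$ and $n^{c_0s}\le\varepsilon^{-1/4}\le2^{n/4}$. Theorem 2 thus gives $\mathcal M$, $X$ and $Q_\varphi$ with

$$|X|\ge2^{n/4}\ge2|Q_\varphi|\qquad\text{and}\qquad|X|\ge\varepsilon^{1/4}N_0(\mathcal M).$$

Let $\mathcal M'=\mathcal M+(X\setminus Q_\varphi)$. It is obtained from $\mathcal M$ by inserting a rejecting rule for each instance of $Q_\varphi$ and changing the default output to 1. It therefore has at most $2n^{c_0}$ rules. Moreover,

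$$N_1(\mathcal M')-N_0(\mathcal M')\ge|X|/2>\varepsilon N_0(\mathcal M').$$

An $\varepsilon$-test must be false in $\mathcal M$ and true in $\mathcal M'$, but $\varphi$ has the same value in both. The maximum of the two lower bounds is at least half their sum. □

**Proof of Theorem 4.** The lower bound follows from Lemma 6. For the upper bound, we construct an exact test from a prover–adversary game in the style of [14].

A *claim* $(u,e)$ consists of a partial instance $u$ and an integer $e$ with $|e|\le2^n$. It asserts that $\sigma$ sums to $e$ over the positive completions of $u$. It is an *axiom* in either of two cases:

- $u$ has no positive completion, and $e=0$;
- all completions of $u$ are positive, and $e$ is the sum of $\sigma$ over them.

The claim $(u,e_0+e_1)$ *follows from* $(u_0,e_0)$ and $(u_1,e_1)$ if $u_0$ and $u_1$ result from setting one undefined feature of $u$ to 0 and to 1. Axioms are true, and this inference preserves truth. The sum of $\sigma$ over all completions of $u$ is zero or a signed power of two, and is computable in logarithmic space. By Lemma 1, both notions have definitions of length $O(\log n)$.

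The existential player first states a claim $((\bot,\dots,\bot),e)$ with $e>0$, which counts as *disputed*. In each of $r$ rounds, she states a claim, and the universal player uses one bit to mark it *accepted* or *disputed*. She wins if some disputed claim is an axiom or follows from two accepted claims.

To express this condition, we quantify three claims and use disjunctions of length $O(r)$ to say that they occur with the required marks. The whole game is thus expressed by a sentence of length $O(r+\log n)$.

If $N_1\le N_0$, the first claim is false. The universal player then wins by accepting exactly the true claims.

Suppose $N_1>N_0$, and fix a tree for the model with at most $n^a$ nodes. The path to each node defines a partial instance, and hence a true claim. The existential player starts with the claim of the root. She maintains a connected set $H$ of nodes, initially the whole tree, with two properties:

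- the claim of the top node of $H$ has been disputed;
- the claim of every node outside $H$ whose parent is in $H$ has been accepted.

If $|H|\ge2$, some edge splits $H$ into parts of size at most $(2|H|+1)/3\le5|H|/6$. To find one, take a centroid of $H$ and cut off the largest of its at most three branches. She states the claim of the lower endpoint of this edge. If it is disputed, she keeps the lower part, and otherwise the upper part. Both properties are preserved.

After at most $r=\lceil\log_{6/5}n^a\rceil$ rounds, $H$ is a single node, and any remaining moves are irrelevant. If this node is a leaf, its disputed claim is an axiom. Otherwise that claim follows from the accepted claims of its two children. Hence she wins, and the sentence is an exact test of length $O(\log n)$. □
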